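# The Sampling Cost of Near-Optimal Linear Precoders for Detecting a Gaussian Source with Analytic Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sensor network of Bianchi, Jakubowicz and Roueff, each of $k=\lfloor cn\rfloor$ sensors forwards one linear combination of $n$ noisy samples of a stationary Gaussian source. Their principal frequencies precoder has the best error exponent among orthogonal precoders, but it reads of order $n^2$ samples in total. We determine, up to constant factors, how far this number can be reduced when the spectral density is positive, analytic and nonconstant. **1)** For $\delta$ small and at least $C/n$, bringing the miss probability of an orthogonal precoder within a factor $e^{n\delta}$ of the orthogonal optimum takes $\Theta(n\log^2(1/\delta))$ samples. A sufficiently large constant factor thus costs $\Theta(n\log^2 n)$. **2)** For orthogonal precoders we find the order of the $j$th longest cyclic listening window, simultaneously for all $j$ up to a constant fraction of the sensors. For all but finitely many $c$, the longest is $\Theta(\delta^{-1/2})$. **3)** Without orthogonality, coming within a small fixed $\delta$ of the best linear error exponent again takes $\Theta(\log^2(1/\delta))$ samples per sensor on average.

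## I. Introduction

A sensor pays for each sample it acquires and for the time it stays awake. Bianchi, Jakubowicz and Roueff [1] studied detection by sensors with minimal processing: each reduces $n$ samples to one linear combination, and a fusion center (FC) runs the Neyman-Pearson test. They showed that two strategies attain the best error exponent among orthogonal precoders. The principal components strategy (PCS) uses the leading eigenvectors of the source covariance, and the principal frequencies strategy (PFS) uses sinusoids. A PFS sensor still reads of order $n$ samples. At the other extreme, [1] evaluates a precoder that reads one sample per sensor and has a smaller exponent.

This paper determines what lies between these extremes, for positive, analytic, nonconstant spectra.

- With a large average budget of $d$ samples per sensor, the least possible loss of exponent is $e^{-\Theta(\sqrt d)}$. This holds for orthogonal precoders and for all linear precoders, each class being compared with its own optimum.
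- If every sensor of an orthogonal precoder must listen within a window of length $d$, the least loss is $\Theta(d^{-2})$, except for finitely many ratios $c$. An efficient network therefore shares the work very unequally.

Later work on precoded detection treats transmission energy and bandwidth [2], and sensor selection [3] corresponds to one nonzero coefficient per measurement. Fast Slepian transforms [4] save operations by sharing intermediate results, which separate sensors cannot do. The closest results known to us concern free fermions, where one also approximates a frequency band by localized orthonormal vectors. Fishman and White [5] do so numerically by repeated local diagonalization. Haegeman *et al.* [6] use wavelets for the half band, with an error bound in terms of filter parameters that they evaluate numerically. For the half band, Franco-Rubio and Cirac [7] prove that an accurate approximating projection has superlogarithmic rank across a cut, and they predict the order $\log^2 n$ heuristically. Such rank bounds constrain windows, but not the number of samples when supports have gaps. We know of no earlier matching bounds for either cost.

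Our lower bound uses an extrapolation inequality for sums of $d$ exponentials. Zhang [8] proved the optimal growth rate $e^{O(d\sqrt t)}$, up to polynomial factors, at a small distance $t$ from a unit interval. Applied directly here, it would yield only one logarithm. We prove a weighted version, based on the classical Müntz-Legendre orthogonalization [9], [10], which also exploits the normalization of the precoders.

Our construction combines Coifman-Meyer folding [11] with Daubechies' filters [12] on scales that shrink geometrically towards the band edges, as in [13], [14]. A rigorous form of the local diagonalization of [5] then makes the vectors exactly orthogonal and compactly supported.

Section II sets up the model and Section III estimates the miss probability. Section IV states the results, which are proved in the appendices.

### Notations

We write $\langle g\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}g$, $|E|=\langle 1_E\rangle$ for a set of frequencies, and $\hat{\mathbf a}(\omega)=\sum_{t=0}^{n-1}a(t)e^{-i\omega t}$. The circulant matrix that multiplies $\hat{\mathbf a}$ by $g$ on the grid $\frac{2\pi}{n}\mathbb Z$ is $M_n(g)$. The operator and trace norms are $\|\cdot\|$ and $\|\cdot\|_1$. The letters $C$ and $\kappa$ denote large and small positive constants that may change from line to line. They depend on fixed data such as $f,c,\alpha$, but never on $n$, the accuracy or the precoder. Throughout, $n$ is sufficiently large.

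## II. The Framework

### A. Observation model

Fix $c,\alpha\in(0,1)$ and let $k=\lfloor cn\rfloor$. Sensor $i$ has access to $\mathbf y_i\in\mathbb R^n$, where
$$H_1:\ \mathbf y_i=\mathbf x+\mathbf w_i,\qquad H_0:\ \mathbf y_i=\mathbf w_i .$$
The vectors $\mathbf x,\mathbf w_1,\dots,\mathbf w_k$ are independent. The noise is normalized so that $\mathbf w_i\sim\mathcal N(0,I_n)$. The source satisfies $\mathbf x\sim\mathcal N(0,\Gamma_n)$, where $\Gamma_n=[\langle fe^{i(s-t)\omega}\rangle]_{s,t}$ and $f$ is an even spectral density. We assume:

**A1.** *The density $f$ is positive, real-analytic on the circle, and not constant.*

This covers every nonwhite ARMA source without spectral zeros. Let $\theta$ be the level for which $\Delta=\{f>\theta\}$ has $|\Delta|=c$. An *edge* of $\Delta$ is a point where $f-\theta$ changes sign. Let $r$ be the least order of vanishing of $f-\theta$ at an edge. Since $f$ has finitely many critical values, $r=1$ for all but finitely many $c$.

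### B. Costs of a precoder

A *precoder* is a deterministic real matrix $A=[\mathbf a_1,\dots,\mathbf a_k]$ with unit columns, known to the FC. Sensor $i$ sends $z_i=\mathbf a_i^T\mathbf y_i$. The precoder is *orthogonal* if $A^TA=I_k$. A *strategy* is a sequence $(A_n)$ of precoders.

Let $d_i$ be the number of nonzero entries of $\mathbf a_i$, that is, the number of samples sensor $i$ reads. Put $\mathrm{nnz}(A)=\sum_i d_i$. The *window* $\ell_i\ge d_i$ is the length of the shortest arc of $\mathbb Z/n\mathbb Z$ containing the support of $\mathbf a_i$. We write $d_{(1)}\ge d_{(2)}\ge\cdots$ and $\ell_{(1)}\ge\ell_{(2)}\ge\cdots$ for the sorted values.

The *spectrum* of $A$ is
$$p_A=\frac1n\sum_{i=1}^k|\hat{\mathbf a}_i|^2 .$$
For orthogonal $A$, Bessel's inequality gives $0\le p_A\le1$.

## III. Likelihood Ratio Test

Let $P_M(A)$ be the least miss probability of a test of level $\alpha$ based on $z_1,\dots,z_k$. Let $V_n$ be the PCS precoder, formed by eigenvectors for the $k$ largest eigenvalues $\lambda_1\ge\dots\ge\lambda_k$ of $\Gamma_n$. Put
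$$\phi(x)=\log(1+x)-\frac{x}{1+x}.$$
By [1, Theorem 2], $-\frac1n\log P_M(V_n)\to K_{\rm orth}=\frac12\langle 1_\Delta\,\phi(f)\rangle$. We need the following finer estimates, which are of a standard type.

**Lemma 1.** *Assume A1.*

*(a) Uniformly over all precoders, $-\log P_M(A)=\frac12\operatorname{Tr}\phi(A^T\Gamma_nA)+O(\sqrt n)$.*

*(b) For orthogonal $A$, put $\mathcal L(A)=\operatorname{Tr}V_n^T\Gamma_nV_n-\operatorname{Tr}A^T\Gamma_nA$. Then $P_M(A)\ge P_M(V_n)$ and*
$$\kappa\mathcal L(A)-C\le\log\frac{P_M(A)}{P_M(V_n)}\le C\mathcal L(A)+C .$$

*Proof.* Let $x_1\ge\dots\ge x_k$ be the eigenvalues of $A^T\Gamma_nA$. After a rotation of the data, the log-likelihood ratio of $H_0$ to $H_1$ is
$$S=\frac12\sum_j\Big(\log(1+x_j)-\frac{x_j}{1+x_j}z_j^2\Big).$$
Under $H_0$ it has mean $m_A=\frac12\sum_j\phi(x_j)$ and variance $s_A^2=\frac12\sum_j x_j^2/(1+x_j)^2\le k/2$. An acceptance region $\mathcal R$ has miss probability $\mathbb E_0[e^{-S};\mathcal R]$, so Chebyshev's inequality gives (a).

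For orthogonal $A$, interlacing gives $\min f\le x_j\le\lambda_j\le\max f$. The optimal acceptance region $\{S\ge t\}$ is a centered ellipsoid aligned with the axes. Its probability decreases when the variances increase, whence $P_M(V_n)\le P_M(A)$.

Here $s_A\asymp\sqrt n$. The Berry-Esseen theorem gives $t=m_A+q_\alpha s_A+O(1)$, where $q_\alpha$ is the normal $\alpha$-quantile. It also shows that, under $H_0$, $S$ lies in any given unit interval with probability $O(n^{-1/2})$, and in $[t,t+C]$ with probability at least $n^{-1/2}$. Hence $P_M(A)\asymp e^{-t}/\sqrt n$. Finally $m_{V_n}-m_A\asymp\mathcal L(A)$, because $\phi'(x)=x/(1+x)^2$, and $|s_{V_n}-s_A|\le C\mathcal L(A)/\sqrt n$. ∎

## IV. Optimal Sampling Costs

### A. Case of orthogonal precoders

**Definition 1.** An orthogonal precoder is *$\delta$-optimal* if $P_M(A)\le e^{n\delta}P_M(V_n)$.

**Theorem 1.** *Assume A1. There are positive constants $C,\kappa,\delta_0$ such that, for all large $n$ and all $\delta\in[C/n,\delta_0]$,*
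$$\kappa\,n\log^2\frac1\delta\ \le\ \min\{\mathrm{nnz}(A):A\text{ orthogonal and }\delta\text{-optimal}\}\ \le\ C\,n\log^2\frac1\delta .$$

Theorem 1 follows from a description of how the work must be shared. For $\zeta\in(0,1)$ put
$$u_j=\max\Big(\frac jn,\zeta\Big),\qquad\Psi_\zeta(j)=\frac1{u_j}\log\frac{e\,u_j}{\zeta}.$$
Multiplying $\zeta$ by a constant changes $\Psi_\zeta$ by at most a constant factor.

**Theorem 2.** *Under the hypotheses of Theorem 1, let $\zeta=\delta^{1/(r+1)}$.*

*(i) Some $\delta$-optimal orthogonal precoder has $\ell_{(j)}\le C\Psi_\zeta(j)$ for all $j\le k$.*

*(ii) Every $\delta$-optimal orthogonal precoder satisfies, for all $j\le\kappa n$,*
$$\ell_{(j)}\ge\kappa\Psi_\zeta(j),\qquad d_{(j)}\ge\kappa\Psi_\zeta(j)\,\frac{\log(eu_j/\zeta)}{\log(1/\zeta)} .$$

Both theorems are proved in Appendix A-C. Informally, the edges of $\Delta$ must be resolved down to the scale $\zeta$. The frequencies at distance about $u$ from an edge occupy about $nu$ sensors, each needing about $u^{-1}\log(u/\zeta)$ samples to avoid leaking across the edge. Summing over dyadic $u$ produces the second logarithm.

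### B. Case of arbitrary linear precoders

The numerical examples of [1] show that nonorthogonal precoders can exceed $K_{\rm orth}$. The natural benchmark for them is
$$K_{\rm lin}=\lim_{n\to\infty}-\frac1n\log\inf_AP_M(A),$$
where the infimum runs over all precoders.

**Theorem 3.** *Assume A1. The limit $K_{\rm lin}$ exists, and the following hold for every sufficiently small fixed $\delta>0$.*

*(i) Every strategy with $\liminf-\frac1n\log P_M(A_n)\ge K_{\rm lin}-\delta$ has $\mathrm{nnz}(A_n)\ge\kappa n\log^2(1/\delta)$ for all large $n$.*

*(ii) Some such strategy has $\mathrm{nnz}(A_n)\le Cn\log^2(1/\delta)$ for all large $n$.*

The proof is in Appendix A-D. The value of $K_{\rm lin}$ comes from a water-filling computation and serves only as a benchmark.

### C. Comparisons

The table gives the least loss of exponent, relative to the optimum of the same class, when $n\to\infty$, $d$ is large and $r=1$.

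| Class | Constraint | Least loss |
|---|---|---|
| Orthogonal | every window at most $d$ | $\Theta(d^{-2})$ |
| Orthogonal | at most $d$ samples per sensor | between $\kappa(d\log d)^{-2}$ and $Cd^{-2}$ |
| Orthogonal | $d$ samples on average | $e^{-\Theta(\sqrt d)}$ |
| All linear | $d$ samples on average | $e^{-\Theta(\sqrt d)}$ |

In either class, no bounded average budget attains the optimal exponent, and every budget tending to infinity does. Taking $\delta=C/n$ gives a statement finer than an exponent. Among orthogonal precoders, matching the miss probability of PCS up to a large constant factor takes $\Theta(n\log^2n)$ samples and, when $r=1$, a longest window of $\Theta(\sqrt n)$.

## V. Conclusion

Under A1, the $n^2$ samples of PFS can be reduced to order $n\log^2n$ at the price of a constant factor in the miss probability, and orthogonal precoders can do no better. The root-exponential tradeoff behind this fact persists for all linear precoders.

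We have not optimized the constants. A logarithmic gap remains for the busiest sensor when its samples need not be consecutive. Our precoders save sampling and arithmetic at the sensors; we do not claim that they retain the low signaling overhead of PFS.

## Appendix A: Proofs of Main Results

### A. A lower bound at one edge

**Proposition 1.** *Fix $r\ge1$ and $s_*,p_0\in(0,1]$. Let $A$ be a precoder, and let $p(s)$ be $p_A(\omega_0+s)$ or $p_A(\omega_0-s)$ for some $\omega_0$. Suppose that $\zeta\ge n^{-1/2}$ and*
$$\int_{-s_*}^0|s|^rp(s)\,ds+\int_0^{s_*}s^r(p_0-p(s))_+\,ds\le\zeta^{r+1}.\tag{1}$$
*Then, for $Cn\zeta\le j\le\kappa n$,*
$$d_{(j)}\ge\kappa\,\frac nj\,\frac{\log^2(j/(n\zeta))}{\log(1/\zeta)}.\tag{2}$$
*If $A$ is orthogonal, then also $\ell_{(j)}\ge\kappa\frac nj\log\frac{j}{n\zeta}$ in this range.*

*Proof.* Put $\epsilon=24\pi j/(p_0n)$ and $\rho=(\zeta/\epsilon)^{r+1}$. By the choice of the range of $j$, we may assume that $2\epsilon\le s_*$ and that $\rho$ is below any given constant. Let $q$ be obtained from $p$ by omitting at most $3j$ columns. Each column contributes $2\pi/n$ to the integral of $p$ over a period, so (1) gives
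$$\int_{-s_*}^{-\epsilon}q\le\epsilon\rho,\qquad\int_\epsilon^{2\epsilon}q\ge p_0\epsilon-\epsilon\rho-\frac{6\pi j}n\ge\frac{p_0\epsilon}2.\tag{3}$$
In particular $q(s_0)\ge p_0/2$ for some $s_0\in[\epsilon,2\epsilon]$.

*Step 1: supports.* Let $D=d_{(j)}$ and omit the columns with $d_i>D$. Put $\gamma=s_*^{-1}\log(7/(\epsilon\rho))$. Since $\zeta^{r+1}\le\epsilon\rho\le1$, we have $1\le\gamma\le C\log(1/\zeta)$. The integral of $q$ over each period is at most $2\pi$. Hence
$$\int_{-\infty}^{-\epsilon}q(s)e^{2\gamma(s+\epsilon)}ds\le\epsilon\rho+\frac{2\pi e^{-\gamma s_*}}{1-e^{-4\pi\gamma}}\le2\epsilon\rho .$$
Apply Lemma 2 to each retained column, with the origin at $-\epsilon$, and sum. With $X=\gamma D\epsilon$,
$$p_0/2\le q(s_0)\le4\rho Xe^{4\sqrt{6X}}\le4\rho\,e^{12\sqrt X}.$$
Thus $X\ge\kappa\log^2(1/\rho)$, which gives (2).

*Step 2: windows.* Let $A$ be orthogonal and $D=\ell_{(j)}$. If $D\ge j$, then $D\ge\frac nj(\frac{j}{n\zeta})^2$ because $\zeta^2\ge1/n$, and we are done. Otherwise, omit the columns with $\ell_i>D$, and also those remaining columns whose window wraps around. The latter are orthonormal and live on the first $D$ and last $D$ coordinates, so there are at most $2D<2j$ of them.

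Now $q$ is a trigonometric polynomial of degree at most $D$, with $0\le q\le1$. The functions $e^{\pm iDz}q(z)$ are bounded in the upper and lower half-planes respectively. Therefore, for $z=x+iy$ with $y\ne0$,
$$\log|q(z)|\le D|y|+\frac{|y|}\pi\int_{\mathbb R}\frac{\log q(s)}{|z-s|^2}\,ds .$$
Take $|z-s_0|=\epsilon$. Since $\log q\le0$, we may keep only $s\in[-2\epsilon,-\epsilon]$, where $|z-s|\le5\epsilon$. By (3) and Jensen's inequality, the mean of $\log q$ on that interval is at most $\log\rho$. Averaging the subharmonic function $\log|q|$ over the circle gives
$$\log\frac{p_0}2\le\frac2\pi\Big(D\epsilon-\frac{\log(1/\rho)}{25\pi}\Big).$$
Hence $D\epsilon\ge\kappa\log(1/\rho)$. ∎

Summing (2) over $n\zeta^{1/2}\le j\le n\zeta^{1/4}$ shows that, for small $\zeta$, the hypotheses of Proposition 1 imply
$$\mathrm{nnz}(A)\ge\kappa n\log^2(1/\zeta).\tag{4}$$

### B. A multiscale orthonormal basis

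A *band* is a symmetric finite union $E$ of intervals with $0<|E|<1$. Let $e_1<\dots<e_m$ be the points of $(0,\pi)$ separating $E$ from its complement. Put $\operatorname{dist}(\omega)=\min_i\big||\omega|-e_i\big|$ and $\Pi=M_n(1_E)$.

**Proposition 2.** *Fix a band $E$ and $r\ge1$. For $n^{-1/2}\le\zeta\le\kappa$, there is an orthonormal basis $\mathcal B^+\cup\mathcal B^0\cup\mathcal B^-$ of $\mathbb R^n$ with the following properties.*

*(a) Its $j$th longest window is at most $C\Psi_\zeta(j)$. Hence its windows sum to at most $Cn\log^2(1/\zeta)$.*

*(b) $\#\mathcal B^++1\le n|E|\le\#\mathcal B^++\#\mathcal B^0$.*

*(c) With $\Lambda=M_n(\operatorname{dist}^r)$, and sums taken over basis vectors,*
$$\sum_{\mathbf v\notin\mathcal B^+}\mathbf v^T\Lambda\Pi\mathbf v+\sum_{\mathbf v\notin\mathcal B^-}\mathbf v^T\Lambda(I-\Pi)\mathbf v\le Cn\zeta^{r+1}.$$

*(d) The projection $P^+$ onto the span of $\mathcal B^+$ satisfies $\|P^+-\Pi\|_1\le Cn\zeta$.*

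*Proof. Step 1: parameters.* Let $\epsilon_0\le1$ be less than half the smallest gap among $0,e_1,\dots,e_m,\pi$, and assume $\zeta\le\epsilon_0$. Put $\epsilon_l=256^{-l}\epsilon_0$. Let $J\ge1$ be the first index with $\epsilon_J\le\zeta$, so that $\epsilon_J\asymp\zeta$. Set
$$L_l=(J-l+1)L_*,\qquad\eta_l=2^{-L_l},\qquad b_l=\lceil120/\epsilon_0\rceil\,256^lL_l .$$
Then $b_l\ge60b_{l-1}$. Let $C_0$ be the constant of Lemma 4 and $C_1=4C_0+5$. Choose the integer $L_*$ so that $2^{L_*}\ge2\max(C_1,256^{r+1})$ and $60m\,3^{-L}\le2^{-L}$ for all $L\ge L_*$. In particular, $C_1\eta_l\le\frac12$, and $\epsilon_l^{r+1}\eta_l$ at least doubles with each increment of $l$.

*Step 2: ideal projections.* For $1\le l\le J$, let $\xi_i^\pm$ be a point of $\frac\pi n\mathbb Z$ nearest to $e_i\pm\frac34\epsilon_l$. Let $Q_i^\pm$ be the projection of Lemma 3 with parameters $\xi_i^\pm$, $\tau=\epsilon_l/8$ and $L=L_l$. Define
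$$N_l=\sum_{i=1}^m(Q_i^+-Q_i^-),\qquad N_0=I .$$
The transition zones are disjoint and lie in $\{\epsilon_l/2<\operatorname{dist}<\epsilon_l\}$. Thus $N_l$ is an orthogonal projection that keeps the frequencies with $\operatorname{dist}\le\epsilon_l/2$ and removes those with $\operatorname{dist}\ge\epsilon_l$. It commutes with $\Pi$, because each zone lies on one side of an edge. Moreover $N_l\le N_{l-1}$ and $\operatorname{rank}N_l\le Cn\epsilon_l$.

The matrix $T_l=(2\Pi-I)(I-N_l)$ is an alternating sum of the differences $Q_{i+1}^--Q_i^+$, $0\le i\le m$, where $Q_0^+=0$ and $Q_{m+1}^-=I$. By Lemma 3, it is within $\eta_l$ of a symmetric matrix $T_l^\circ$ of cyclic bandwidth $b_l$. Put
$$S_l=N_{l-1}T_lN_{l-1}=(2\Pi-I)(N_{l-1}-N_l).$$
Its spectrum lies in $\{-1,0,1\}$.

*Step 3: exact localization.* We construct nested subspaces $\mathcal H_l$, with projections $N_l'$, such that:

- $\|N_l'-N_l\|\le C_1\eta_l$;
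- $\mathcal H_l$ has an orthonormal basis with windows at most $60b_l$.

Start with $\mathcal H_0=\mathbb R^n$ and its standard basis. Given $\mathcal H_{l-1}$, let $T=N_{l-1}'T_l^\circ N_{l-1}'$. Then
$$\|T-S_l\|\le\eta_l+2C_1\eta_{l-1}\le2\eta_l ,$$
so the spectrum of $T$ on $\mathcal H_{l-1}$ is within $2\eta_l$ of $\{-1,0,1\}$.

Divide $\mathbb Z/n\mathbb Z$ into arcs of lengths between $2b_l$ and $4b_l$, using a single arc if $n<2b_l$. Group the basis vectors of $\mathcal H_{l-1}$ by the arc in which their window starts. These windows are at most $b_l$ long, so $T$ is cyclically block tridiagonal.

Lemma 4 gives an operator $S_l'$ on $\mathcal H_{l-1}$, which we extend by zero, with $\|S_l'-S_l\|\le(2C_0+2)\eta_l$. Its eigenbasis in $\mathcal H_{l-1}$ has windows at most $14\cdot4b_l+b_l\le60b_l$. Let $\mathcal B_l^\pm$ consist of the eigenvectors with eigenvalue $\pm1$, and let the others span $\mathcal H_l$. Since $N_l'=N_{l-1}'-S_l'^2$ and $N_l=N_{l-1}-S_l^2$,
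$$\|N_l'-N_l\|\le C_1\eta_{l-1}+(4C_0+4)\eta_l\le C_1\eta_l .$$
This completes the induction.

The projections $P_l^\pm=(S_l'^2\pm S_l')/2$ satisfy
$$\|P_l^+-\Pi(N_{l-1}-N_l)\|\le C_1\eta_l,\qquad\|P_l^--(I-\Pi)(N_{l-1}-N_l)\|\le C_1\eta_l.\tag{5}$$
Set $\mathcal B^\pm=\bigcup_l\mathcal B_l^\pm$, and let $\mathcal B^0$ be the basis of $\mathcal H_J$.

*Step 4: verification.* Projections at distance less than $1$ have equal rank, so $\dim\mathcal H_l\le C_2n\epsilon_l$ for a constant $C_2$.

For (a), let $l\ge1$ be the first index with $C_2n\epsilon_l<j$, or $l=J$ if there is none. Then $\epsilon_l\asymp u_j$, and the $j$th longest window is at most
$$60b_l\le C\epsilon_l^{-1}\log(e\epsilon_l/\epsilon_J)\le C\Psi_\zeta(j).$$

For (b), (5) gives
$$\#\mathcal B^+=\operatorname{rank}\Pi-\operatorname{rank}\Pi N_J,\qquad\#\mathcal B^++\#\mathcal B^0=\operatorname{rank}\Pi+\operatorname{rank}(I-\Pi)N_J .$$
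Here $\operatorname{rank}\Pi=n|E|+O(1)$, while the other two ranks are at least $\kappa\sqrt n$.

For (c), take $\mathbf v\in\mathcal B_l^+$. By (5), $\|(I-\Pi)\mathbf v\|\le C_1\eta_l$. For $1\le i<l$ we have $\mathbf v\in\mathcal H_i$, so its energy on $\{\operatorname{dist}\ge\epsilon_i\}$ is at most $\|(I-N_i)\mathbf v\|^2\le C_1^2\eta_i^2$. Splitting the frequencies at the distances $\epsilon_i$ gives
$$\mathbf v^T\Lambda(I-\Pi)\mathbf v\le C\sum_{i\le l}\epsilon_i^r\eta_i^2\le C\epsilon_l^r\eta_l^2 .$$
The same bound holds for $\mathbf v^T\Lambda\Pi\mathbf v$ when $\mathbf v\in\mathcal B_l^-$. Likewise $\mathbf v^T\Lambda\mathbf v\le C\epsilon_J^r$ for $\mathbf v\in\mathcal B^0$. Level $l$ has at most $\dim\mathcal H_{l-1}\le Cn\epsilon_l$ vectors, so the total is at most
$$Cn\sum_{l\le J}\epsilon_l^{r+1}\eta_l^2+Cn\epsilon_J^{r+1}\le Cn\zeta^{r+1}.$$

For (d), (5) and the rank bounds give $\|P^+-\Pi\|_1\le Cn\sum_{l\le J}\epsilon_l\eta_l+\operatorname{rank}N_J\le Cn\zeta$. ∎

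### C. Proof of Theorems 1 and 2

For orthogonal $A$, the bounds $0\le p_A\le1$ give
$$\mathcal D(A):=n\langle(f-\theta)_+\rangle-\operatorname{Tr}A^T(\Gamma_n-\theta I)A=n\big\langle|f-\theta|\,|1_\Delta-p_A|\big\rangle\ge0.\tag{6}$$
Clearly $\mathcal L(A)=\mathcal D(A)-\mathcal D(V_n)$. If $f_t$ are the Fourier coefficients of $f$, summing the absolute values of the entries gives
$$\|\Gamma_n-M_n(f)\|_1\le\sum_{t\in\mathbb Z}|t||f_t|\le C.\tag{7}$$

*Upper bound.* Apply Proposition 2 to the closure of $\Delta$, with a parameter $\zeta'$. By (b), we can choose a set $\mathcal S$ of $k$ vectors with $\mathcal B^+\subset\mathcal S\subset\mathcal B^+\cup\mathcal B^0$. Let these be the columns of $A$. By (7) and a Riemann sum,
$$\mathcal D(A)=\sum_{\mathbf v\notin\mathcal S}\mathbf v^TM_n((f-\theta)_+)\mathbf v+\sum_{\mathbf v\in\mathcal S}\mathbf v^TM_n((\theta-f)_+)\mathbf v+O(1).$$
Since $|f-\theta|\le C\operatorname{dist}^r$, property (c) yields
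$$\mathcal D(A)\le C+Cn\zeta'^{\,r+1}.\tag{8}$$
Take $\zeta'=(\delta/C')^{1/(r+1)}$ with $C'$ large. For $\delta\ge C'/n$ we have $\zeta'\ge n^{-1/2}$, and Lemma 1(b) shows that $A$ is $\delta$-optimal. Property (a) gives Theorem 2(i) and the upper bound of Theorem 1.

*Lower bound.* The precoder $V_n$ minimizes $\mathcal D$, so (8) with $\zeta'=n^{-1/2}$ gives $\mathcal D(V_n)\le C$. By Lemma 1(b), every $\delta$-optimal $A$ therefore has $\mathcal D(A)\le Cn\delta$.

Choose an edge of order $r$ and a local coordinate $s$ that is positive inside $\Delta$. Near this edge, $|f-\theta|\ge\kappa|s|^r$. Hence (6) implies (1), with $p_0=1$ and parameter $(C\delta)^{1/(r+1)}$. Proposition 1 gives Theorem 2(ii) for $Cn\zeta\le j\le\kappa n$. Smaller $j$ follow by monotonicity, since $u_j\asymp\zeta$ for them. The lower bound of Theorem 1 is (4). ∎

### D. Proof of Theorem 3

*Step 1: the benchmark.* The function $\phi$ is convex on $[0,1]$ and strictly concave on $[1,\infty)$. The intercept $\psi(y)=\phi(y)-y\phi'(y)$ of its tangent at $y$ has a unique positive zero $y_0>1$, and increases thereafter. For $y\ge y_0$ this tangent lies above $\phi$ on $[0,\infty)$. Indeed, it does so on $[1,\infty)$ by concavity and at $0$ because $\psi(y)\ge0$, hence on $[0,1]$ by convexity.

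Given $y\ge y_0$ and $\vartheta\in[\theta,\max f)$, put
$$\mu=\vartheta\phi'(y),\qquad\nu=\psi(y),\qquad E=\{f>\vartheta\}.$$
For $\lambda\ge\vartheta$, define $x(\lambda)\ge y$ by $\lambda\phi'(x(\lambda))=\mu$. Let $p^*=x(f)/f$ on $E$ and $p^*=0$ elsewhere.

The mean $\langle p^*\rangle$ is continuous in $(\vartheta,y)$. It tends to infinity with $y$, and to zero as $\vartheta\to\max f$. Starting from $(\theta,y_0)$ and increasing only one parameter, we can therefore arrange
$$\langle p^*\rangle=c,\qquad0<|E|\le c,\qquad\nu(c-|E|)=0 .$$

Put $h(\lambda)=\psi(x(\lambda))-\nu$ for $\lambda>\vartheta$, and $h(\lambda)=0$ otherwise. The tangents at $x(\lambda)$ and at $y$ give, for all $x\ge0$ and $\lambda>0$,
$$\phi(x)-\nu-\frac{\mu x}\lambda\le\min\Big\{h(\lambda),\ \frac\mu\vartheta(\lambda-\vartheta)\frac x\lambda\Big\}.\tag{9}$$
At $x=y$ the left side equals the second term of the minimum, so
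$$h(\lambda)\ge\frac\mu\vartheta(\lambda-\vartheta)\frac y\lambda.\tag{10}$$
Define $K$ by $2K=\langle\phi(fp^*)\rangle=\langle h(f)\rangle+(\mu+\nu)c$. Steps 2 and 3 show in particular that $K_{\rm lin}$ exists and equals $K$.

*Step 2: lower bound.* Given $A$, choose an orthogonal $k\times k$ matrix $O$ such that the columns $\mathbf b_j$ of $AO$ are orthogonal with respect to $\Gamma_n$. Discard the zero columns and put $x_j=\mathbf b_j^T\Gamma_n\mathbf b_j>0$. The functions $g_j=\hat{\mathbf b}_j\sqrt{f/x_j}$ are orthonormal, and
$$\sum_j|g_j|^2x_j/f=np_A .$$

We also have $\sum_j|g_j|^2\le(1+o(1))n$, uniformly in $\omega$ and $A$. To see this, fix $\eta>0$ and a trigonometric polynomial $R$, of some degree $D$, with $(1-\eta)f\le|R|^2\le f$. For $\mathbf b\in\mathbb C^n$, the product $R\hat{\mathbf b}$ has at most $n+2D$ terms, so
$$(1-\eta)f|\hat{\mathbf b}|^2\le(n+2D)\langle f|\hat{\mathbf b}|^2\rangle .$$
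The claim follows by maximizing over unit combinations of the $g_j$.

Apply (9) with $x=x_j$ and $\lambda=f(\omega)$, multiply by $|g_j|^2$, sum over $j$ and integrate. There are at most $k$ indices and $\langle np_A\rangle=k$. We obtain, uniformly in $A$,
$$2K-\frac1n\operatorname{Tr}\phi(A^T\Gamma_nA)\ge\Big\langle\Big(h(f)-\frac\mu\vartheta(f-\vartheta)p_A\Big)_+\Big\rangle-o(1).\tag{11}$$
By Lemma 1(a), no exponent exceeds $K$. For a strategy with exponent at least $K-\delta$, the mean on the right of (11) is eventually at most $3\delta$.

Outside $E$, the integrand equals $\frac\mu\vartheta(\vartheta-f)p_A$. On $E$ it is at least $\frac\mu\vartheta(f-\vartheta)(y/f-p_A)_+$, by (10). Choose a point where $f-\vartheta$ changes sign, and let $r'$ be its order of vanishing there. Then (1) holds with $r'$ in place of $r$, with $p_0=\min(1,y/\max f)$ and $\zeta=(C\delta)^{1/(r'+1)}$. Part (i) follows from (4).

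*Step 3: construction.* Since $y>1$, the function $x(\lambda)$ continues analytically across $\vartheta$. So $\sqrt{p^*}$ extends analytically from $E$ to a neighborhood of its closure. Multiply the extension by an even cutoff of Gevrey class $2$, built from the usual function $e^{-1/t}$. The product has Fourier coefficients $O(e^{-\kappa\sqrt{|t|}})$. Truncation gives a real even trigonometric polynomial $g$ with
$$\deg g\le C\log^2(1/\delta),\qquad|g|\le C,\qquad|g^2-p^*|\le\delta\ \text{ on }E .$$

The function $p^*$ is not identically $1$ on $E$, because $\lambda\phi'(\lambda)$ is strictly increasing. Up to finitely many points, we can thus split $E$ into two bands $E_1,E_2$ with $\langle1_{E_1}(p^*-1)\rangle\ne0$. Apply Proposition 2 to each, with $\zeta=\delta$ and $r=1$.

By (b), the two families $\mathcal B^+$ together contain at most $k$ vectors. Apply $M_n(g)$ to each vector and add zero columns to obtain an $n\times k$ matrix $B$. Since $BB^T=M_n(g)(P_1^++P_2^+)M_n(g)$, properties (a) and (d) give, for large $n$,
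$$\mathrm{nnz}(B)\le Cn\log^2(1/\delta),\qquad\|B\|\le C,\qquad\|BB^T-M_n(p^*)\|_1\le Cn\delta.\tag{12}$$
Rescale $B$ by a factor $1+O(\delta)$ so that its squared column norms $t_i$ sum to $k$. This preserves (12). Looking only at the columns from $E_1$ and using (d) again, we get, for small $\delta$,
$$\sum_i|t_i-1|\ge n\,|\langle1_{E_1}(p^*-1)\rangle|-Cn\delta\ge\kappa n .$$
Lemma 5 now gives a precoder $A$ with $AA^T=BB^T$ and $\mathrm{nnz}(A)\le C\,\mathrm{nnz}(B)$.

Since $\phi$ is Lipschitz, Lidskii's inequality shows that $\operatorname{Tr}\phi$ is Lipschitz for the trace norm on positive semidefinite matrices. By (7) and (12),
$$\operatorname{Tr}\phi(A^T\Gamma_nA)=\operatorname{Tr}\phi\big(M_n(\sqrt f)\,BB^TM_n(\sqrt f)\big)+O(1)=2nK+O(n\delta).$$
Lemma 1(a) gives an exponent of at least $K-C\delta$. Replacing $\delta$ by $\delta/C$ proves (ii). ∎

## Appendix B: Technical Lemmas

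**Lemma 2.** *Let $g(s)=\sum_{j=1}^dc_je^{i\lambda_js}$ with real $\lambda_j$. For $\gamma>0$ and $t\ge0$,*
$$|g(t)|^2\le2\gamma d\,e^{4\sqrt{2\gamma dt}}\int_{-\infty}^0|g(s)|^2e^{2\gamma s}ds .$$

*Proof.* We may take the $\lambda_j$ distinct. Orthonormalize the exponentials, in order, for $(g,h)=\int_{-\infty}^0g\bar h\,e^{2\gamma s}ds$. The resulting functions satisfy
$$v_l'=i\lambda_lv_l+\sum_{j<l}\beta_{jl}v_j .$$
Integration by parts gives $(g',h)+(g,h')+2\gamma(g,h)=g(0)\overline{h(0)}$. Taking $g=h=v_l$ yields $|v_l(0)|^2=2\gamma$. Taking $g=v_l$ and $h=v_j$ with $j<l$ then yields $|\beta_{jl}|=2\gamma$. Therefore
$$|v_l(t)|\le\sqrt{2\gamma}+2\gamma\sum_{j<l}\int_0^t|v_j| .$$
By induction on $l$,
$$\frac{|v_l(t)|}{\sqrt{2\gamma}}\le\sum_{m\ge0}\binom{l-1}m\frac{(2\gamma t)^m}{m!}\le\sum_{m\ge0}\frac{(2\gamma dt)^m}{(m!)^2}\le e^{2\sqrt{2\gamma dt}}.$$
The Cauchy-Schwarz inequality completes the proof. ∎

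**Lemma 3.** *Let $\xi\in\frac\pi n\mathbb Z$ and $[\xi-\tau,\xi+\tau]\subset(0,\pi)$, and let $L\ge1$ be an integer. There is a real orthogonal projection $Q$ that keeps the grid frequencies $|\omega|\le\xi-\tau$ and removes those with $|\omega|\ge\xi+\tau$. For every integer $b\ge15L/\tau$, it is within $30\cdot3^{-L}$ of a real symmetric matrix of cyclic bandwidth $b$.*

*Proof.* Daubechies [12] constructed a polynomial $H$ in $e^{-i\omega}$, of degree $2L+1$ and with real coefficients, such that $|H(\omega)|^2+|H(\omega+\pi)|^2=1$ and $H$ vanishes to order $L+1$ at $\pi$. Put $h_\pm(u)=H(\pm\frac\pi2+\frac{\pi u}{2\tau})$.

The grid frequencies in the transition zones form pairs $(\xi+u,-\xi+u)$ with $|u|<\tau$. On each pair, let $Q$ project onto the unit vector $(h_+(u),h_-(u))$. Since $h_-(u)=\overline{h_+(-u)}$, the range of $Q$ is closed under complex conjugation, so $Q$ is real.

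We can write
$$\widehat{Q\mathbf a}(\omega)=g_0(\omega)\hat{\mathbf a}(\omega)+g_+(\omega)\hat{\mathbf a}(\omega-2\xi)+g_-(\omega)\hat{\mathbf a}(\omega+2\xi).$$
Outside the zones, the three multipliers equal $0$ or $1$. Inside each zone they equal $0$, $|h_\pm|^2$ or $h_\pm\overline{h_\mp}$. The zero of $H$ makes them $C^L$ on the circle. Their derivatives of order $L+1$ vanish outside a set of length $4\tau$, and are bounded by $(5L/\tau)^{L+1}$ by Bernstein's inequality.

Their Fourier coefficients are therefore at most $\tau(5L/(\tau|t|))^{L+1}$, and the sum of these over $|t|>b$ is at most $10\cdot3^{-L}$. Frequency shifts are diagonal unitary matrices in the time domain. It remains to truncate the three Fourier series and take the real symmetric part. ∎

The next proof compresses a spatial cutoff to spectral subspaces, an idea related to Kivelson's construction of Wannier functions [15].

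**Lemma 4.** *There is an absolute constant $C_0$ with the following property. Let $T$ be symmetric and cyclically block tridiagonal on a finite-dimensional space $\bigoplus_{t\in\mathbb Z/q\mathbb Z}\mathcal G_t$. Suppose its spectrum is within $\eta\le1/C_0$ of $\{-1,0,1\}$. Then $T$ is within $C_0\eta$ of a symmetric operator with spectrum in $\{-1,0,1\}$ and with an orthonormal eigenbasis each of whose vectors lies in at most $14$ consecutive blocks.*

*Proof.* If $q\le14$, round the eigenvalues. Otherwise, repeat the blocks periodically to obtain a block tridiagonal operator $\tilde T$ indexed by $\mathbb Z$. The seven block diagonals of $\tilde T^3-\tilde T$ repeat those of $T^3-T$, so $\|\tilde T^3-\tilde T\|=O(\eta)$. Let $R_{-1},R_0,R_1$ be the spectral projections of $\tilde T$ near $-1,0,1$. Each is within $O(\eta)$ of a quadratic polynomial in $\tilde T$, which couples only blocks at distance at most $2$.

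Let $X_t$ project onto the blocks of index at least $t$, and put $Z=\sum_sR_sX_tR_s$. Then $0\le Z\le I$ and
$$\|Z(I-X_{t-2})\|+\|(I-Z)X_{t+2}\|=O(\eta).$$
The projection $Y=1_{[1/2,1]}(Z)$ satisfies the same estimate, because $Y\le4Z^2$ and $I-Y\le4(I-Z)^2$. Thus $Y=WYW+X_{t+2}+O(\eta)$, where $W=X_{t-2}-X_{t+2}$. Rounding the eigenvalues of $WYW$ to $0$ or $1$ gives a projection $Y_t$ with
$$X_{t+2}\le Y_t\le X_{t-2},\qquad\|Y_t-Y\|=O(\eta).$$
Since $Y$ commutes with $R_1-R_{-1}=\tilde T+O(\eta)$, we have $\|[Y_t,\tilde T]\|=O(\eta)$.

Choose a $q$-periodic set of cuts with gaps between $4$ and $7$. For consecutive cuts $t<t'$, the operator $F_t=Y_t-Y_{t'}$ is a projection living on at most $11$ blocks. These projections repeat periodically and sum to $I$. Each commutator $[\tilde T,F_t]$ lives on at most $13$ blocks.

The $F_t$ of one period may therefore be regarded as projections on the original space, summing to $I$, with $\|[T,F_t]\|=O(\eta)$. Now
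$$T-\sum_tF_tTF_t=\sum_t[T,F_t]F_t .$$
Each block meets a bounded number of the terms, so the norm of this sum is $O(\eta)$. Diagonalize each $F_tTF_t$ on the range of $F_t$ and round its eigenvalues. ∎

The last lemma uses two classical results. By Steinitz's lemma [16], vectors of norm at most $1$ in $\mathbb R^2$ with sum zero can be ordered so that all partial sums have norm at most $2$. By the Schur-Horn theorem [17], any vector majorized by the diagonal of a real symmetric matrix is the diagonal of an orthogonally similar matrix.

**Lemma 5.** *Fix $M,\eta>0$ and let $k$ be large. Suppose that the squared norms $t_i$ of the $k$ columns of $B$ satisfy $t_i\le M$, $\sum_i t_i=k$ and $\sum_i|t_i-1|\ge\eta k$. Then there is a matrix $A$ with $k$ unit columns such that $AA^T=BB^T$ and $\mathrm{nnz}(A)\le C(M,\eta)\,\mathrm{nnz}(B)$.*

*Proof.* Let $\bar\eta\ge\eta$ be the mean of $|t_i-1|$. Order the columns so that the partial sums of $t_i-1$ and of $|t_i-1|-\bar\eta$ are bounded in absolute value by some $M'=M'(M)$. Fix an integer $s\ge8M'/\eta$, and form consecutive groups of sizes between $2s$ and $4s$. Let $\sigma_g$ be the partial sum of $t_i-1$ at the end of group $g$. Both $\sigma_0$ and the last $\sigma_g$ are zero.

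In group $g$, of size $q$ and mean $\bar t$, prescribe new squared norms: $1-\sigma_{g-1}/s$ for the first $s$ columns, $1+\sigma_g/s$ for the last $s$, and $1$ for the others. These have mean $\bar t$ and differ from it by at most $2M'/s\le\eta/4$. So the sum of their $l$ largest deviations from $\bar t$ is at most $\frac\eta4\min(l,q-l)$.

For the old values in the group, $\sum|t_i-\bar t|\ge\eta q-4M'\ge\eta q/2$. The sum of their $l$ largest deviations is concave in $l$, vanishes at $0$ and $q$, and has maximum at least $\eta q/4$. It is therefore at least $\frac\eta4\min(l,q-l)$. Hence the new values are majorized by the old ones, and an orthogonal transformation of the group's columns realizes them.

The last $s$ columns of group $g$ and the first $s$ of group $g+1$ now have mean squared norm $1$. A second orthogonal transformation makes them all unit vectors. Both stages preserve $BB^T$, and each original column contributes to at most $6s$ final columns. ∎
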